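\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm,enumerate,parskip}
\usepackage[authoryear]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\bi}{{\bm{i}}}
\newcommand{\bj}{{\bm{j}}}
\newcommand{\e}{{\bm{e}}}
\newcommand{\bN}{{\bm{N}}}
\newcommand{\bxi}{{\bm{\xi}}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\pb}{\overline{p}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\pto}{\overset{p}{\to}}
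\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}
\title[Black-box transfer to multiway dependence]{Black-Box Transfer of I.I.D.\ Asymptotics to Multiway Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper shows that the limit law of an estimator under multiway clustering can be read off from its behaviour under i.i.d.\ sampling, whatever algorithm computes it. Under a finite-information condition on the cluster effects, the $N$ cells of a separately exchangeable array, listed without their labels, are mutually contiguous to $N$ i.i.d.\ draws from a random law. That law lies within $n^{-1/2}$ of the marginal, where $n$ is the smallest number of clusters. Hence the clustered limit of an estimator is its i.i.d.\ limit convolved with an explicit Gaussian, and every estimator with i.i.d.\ error $o(n^{-1/2})$ is asymptotically linear and normal. For two-step GMM with a regression first stage, an in-sample i.i.d.\ rate $o(N^{-1/4})$ replaces cross-fitting, entropy conditions and Neyman orthogonality all at once. With an orthogonal score, stability with respect to a single cell also suffices. We prove a partial converse, extend the GMM result to cluster-level covariates up to a nearly sharp threshold, and give confidence intervals that need no influence function.
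\end{abstract}

\maketitle

\section{Introduction}

Debiased machine learning (DML) protects a low-dimensional estimate from the errors of a flexible first stage by two devices, an orthogonal moment and cross-fitting \citep{ccddhnr}. For data clustered along $K\ge2$ dimensions, \citet{ckms} cross-fit by holding out whole clusters in every dimension. This multiplies the number of fits and shrinks each training sample. \citet{cc} remove the sample splitting by means of new maximal inequalities for separately exchangeable arrays.

Their argument, however, restricts the learner severely. Its VC index must be $o(\sqrt n)$, where $n$ is the smallest number of clusters, however large the number $N\ge n^K$ of cells may be. Their own simulations use $n=25$ or $50$ with hundreds of spline terms, forests and neural networks, far outside this range. The first-stage rate must also be established afresh under multiway dependence, and the alternative route through algorithmic stability is left open. Behind these issues lies a general question: must each result about i.i.d.\ data be proved again for clustered arrays?

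This paper shows that, for a broad class of arrays, it need not. Let $\Pb$ be the law of a randomly chosen cell given the cluster effects. We prove that the cells, listed in random order, are \emph{mutually contiguous} to an i.i.d.\ sample from $\Pb$ of the full size $N$ (Theorem~\ref{thm:contiguity}). An algorithm that ignores the labels therefore faces, in effect, $N$ independent observations from a slightly wrong population. The number of clusters governs only the distance between $\Pb$ and the true marginal. This determines the limit law of any such estimator (Theorem~\ref{thm:limit}):
\[
\text{clustered limit}\;=\;\text{i.i.d.\ limit}\;*\;\text{Gaussian cluster term}.
\]
The estimator is a black box. It may involve cross-validation, early stopping or discontinuous optimisation, and no expansion of it is assumed.

Three consequences for DML follow (Theorem~\ref{thm:dml}). First, since $N^{-1/4}\le n^{-1/2}$, a regression learner with in-sample i.i.d.\ error $o(N^{-1/4})$ can be plugged into a smooth moment condition with no cross-fitting, no complexity bound and no orthogonalisation. The result is asymptotically equivalent to the oracle debiased estimator. Second, for an orthogonal score with the usual first-stage rate, it is enough that replacing one \emph{cell} moves the fitted score by $o(n^{-1/2})$. Third, that condition holds for any bounded base learner bagged over subsamples of size $o(N/\sqrt n)$. The last two results answer the stability question of \citet{cc} for our class of arrays.

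The price is a condition on the data: a single cell must carry finite $\chi^2$-information about its cluster effects. Gaussian error-component models satisfy it however strong the clustering, but arrays with continuous cluster-level covariates do not. We show that a condition of this kind is necessary for contiguity. We also allow the information to grow (Theorem~\ref{thm:growing}). This admits cluster-level covariates with nearly $\sqrt n$ values, and the conclusion fails at $\sqrt n$.

That cluster dependence can smooth a statistical problem has been observed for particular estimators. \citet{gnp} obtain a parametric rate for dyadic kernel density estimation. \citet{cr}, the closest work, obtain one for non-smooth M-estimators over VC-type classes, and find a Gaussian plus an independent Chernoff-type limit along drifting two-way designs. Both papers analyse the Hoeffding projections of an explicit average or criterion. \citet{blh} study cross-fitting with folds that ignore the dependence, with a two-way application to clusters of bounded size.

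Our main tool concerns permutation mixtures. \citet{hnw} show that a shuffled sample of independent observations has bounded $\chi^2$-divergence from an i.i.d.\ sample, which gives contiguity in one direction; see \citet{chungromano} for a precursor with finitely many populations and \citet{lh} for sharper bounds. We use their permanent formula and its complex Gaussian representation. The limiting value of that permanent appears, under other conditions, in \citet{mccullagh} and \citet{lh}, and a related limit law appears in \citet{hlp}. We derive the limiting likelihood ratio from a bounded trace, a spectral gap and a vanishing diagonal, by the second-moment matching of \citet{janson}. We then verify these conditions for the dependent, unbounded components of an exchangeable array, and show that the likelihood ratio drops out of the limit law of an estimator.

Section~\ref{sec:setup} sets out the model and the information condition. Section~\ref{sec:main} contains the results on estimation and inference. Section~\ref{sec:contiguity} states the contiguity theorem on which they rest, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

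\section{Setup and Notation}\label{sec:setup}

Fix $K\ge2$. We observe cells $X_\bi$ in a standard Borel space $\calS$, for $\bi\in[\bN]=[N_1]\times\dots\times[N_K]$. Put $N=\prod_kN_k$ and $n=\min_kN_k$. Limits are taken as $n\to\infty$ with $n/N_k\to\mu_k\in[0,1]$. The array is separately exchangeable and dissociated, so it has an Aldous--Hoover--Kallenberg representation \citep[Chapter 7]{kallenberg}
\begin{equation}\label{eq:ahk}
X_\bi=\tau(\xi_\bi,U_\bi),\qquad \xi_\bi=(U_{\bi\odot\e})_{\e\in\{0,1\}^K\setminus\{\bm0,\bm1\}}.
\end{equation}
Here the $U$'s are i.i.d.\ uniform variables and $\odot$ is the coordinatewise product. We call $\xi_\bi$ the \emph{cluster effects} of cell $\bi$. For $K=2$ they consist of a row shock and a column shock. We write $(X,\xi)$ for $(X_{\bm1},\xi_{\bm1})$ and $\bxi=(\xi_\bi)_{\bi\in[\bN]}$. Except in Section~\ref{sec:growing}, $\tau$ does not depend on $n$.

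Let $P_u$ be the law of $X$ given $\xi=u$, and let $P$ be the law of $X$. Given $\bxi$, the cells are independent with laws $P_{\xi_\bi}$. Their average
\[
\Pb=\frac1N\sum_{\bi\in[\bN]}P_{\xi_\bi}
\]
is a random element of the set $\calM$ of finite mixtures of the $P_u$. We denote by $X_1^*,\dots,X_N^*$ variables that, given $\bxi$, are i.i.d.\ with law $\Pb$.

A statistic is \emph{label-blind} if it is a function of a list $(x_1,\dots,x_N)$ and possibly of an independent random seed. To evaluate it \emph{on the array}, we list the cells in uniformly random order. Any procedure written for i.i.d.\ data is of this form.

\subsection{Finite information}
Define
\[
D_N=\frac1N\sum_{\bi\in[\bN]}\int\Big(\frac{dP_{\xi_\bi}}{d\Pb}\Big)^2d\Pb .
\]
Then $D_N-1$ is the $\chi^2$-information, given $\bxi$, between the index of a random cell and its value.

\begin{assumption}\label{as:info}
\begin{enumerate}[(i)]
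\item For almost every $u$, $P_u$ has a density $p_u$ with respect to $P$, and $\kappa:=\E\int p_\xi^2\,dP<\infty$.
\item If $f(X)=g(\xi)$ almost surely, then $f(X)$ is almost surely constant.
\item $\limsup_n\E D_N\le\kappa$.
\end{enumerate}
\end{assumption}

We discard the null set in (i). Condition (i) says that the $\chi^2$-information $\kappa-1$ between a cell and its cluster effects is finite. Condition (ii) says that every observed variable has some cell-level variation. Fatou's lemma gives $\liminf_n\E D_N\ge\kappa$, so (iii) asks that the sample information converge in mean to the population information.

\begin{proposition}[Primitive conditions]\label{prop:examples}
Assumption~\ref{as:info} holds in each of the following cases.
\begin{enumerate}[(1)]
\item There is a finite measure $\nu$ with $P_u\le\nu$ for all $u$, and no two of the $P_u$ are mutually singular.
\item $X_\bi=\sum_{k=1}^Ka_{k,i_k}+\varepsilon_\bi$, where all terms are independent Gaussian vectors, the law of $a_{k,i}$ depends only on $k$, and the $\varepsilon_\bi$ have a common law with non-singular covariance.
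\item $X_\bi=\Phi(X_\bi^\circ,\zeta_\bi)$, where $(X_\bi^\circ)$ satisfies Assumption~\ref{as:info}, the $\zeta_\bi$ are further i.i.d.\ cell-level shocks and $\Phi$ is measurable.
\end{enumerate}
\end{proposition}

Case (1) includes uniformly bounded, positive conditional densities on a bounded set. It also includes any bounded function of the cluster effects observed with non-singular Gaussian noise. Cases (2) and (3) cover the simulation design of \citet{cc} with Gaussian cluster effects.

\subsection*{Notation.}
We write $Qf=\int f\,dQ$, $\|f\|_{Q,2}^2=Q\|f\|^2$, and $Q^N$ for the $N$-fold product of $Q$. The symbol $\E_N$ denotes the average over the $N$ observations or cells, and $\e_k$ is the $k$th unit vector. The letter $C$ denotes a finite constant that does not depend on $n$. All estimators and functionals are assumed measurable.

\section{Black-Box Estimation and GMM}\label{sec:main}

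\subsection{Main result for an arbitrary estimator}
The i.i.d.\ behaviour of an estimator will be needed at mixtures close to $P$. To measure closeness, fix a separable Hilbert space $\HH$ and an affine map $b:\calM\to\HH$ with $\E b(P_\xi)=0$ and $\E\|b(P_\xi)\|^2<\infty$. Unless stated otherwise,
\[
\HH=L_2(P),\qquad b(Q)=dQ/dP-1 .
\]
A deterministic sequence $Q_n\in\calM$ is \emph{local} if $\{\sqrt n\,b(Q_n)\}$ is relatively compact in $\HH$. Let $\theta(Q)\in\R^d$ be the parameter of interest and $\theta_0=\theta(P)$.

\begin{assumption}\label{as:diff}
There is a bounded linear map $\dot\theta:\HH\to\R^d$ such that $\theta(Q_n)=\theta_0+\dot\theta\,b(Q_n)+o(n^{-1/2})$ for every local sequence.
\end{assumption}

Define
\[
\varphi_k(U_{\e_k})=\E[\dot\theta\,b(P_\xi)\mid U_{\e_k}],\qquad V=\sum_{k=1}^K\mu_k\Var\big(\varphi_k(U_{\e_k})\big).
\]
Assumption~\ref{as:diff} concerns the parameter, not the estimator. It holds if $\theta$ is pathwise differentiable, with influence function $\varphi$, along all paths in $\calM$ that are differentiable in quadratic mean at $P$. In that case $\dot\theta h=P(\varphi h)$ and $\varphi_k=\E[\varphi(X)\mid U_{\e_k}]$.

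\begin{theorem}[Limit law of an arbitrary estimator]\label{thm:limit}
Suppose Assumptions~\ref{as:info} and~\ref{as:diff} hold, and let $T_N$ be any label-blind estimator.
\begin{enumerate}[(i)]
\item The expansion
\begin{equation}\label{eq:linear}
T_N=\theta_0+\sum_{k=1}^K\frac1{N_k}\sum_{i=1}^{N_k}\varphi_k(U_{i\e_k})+o_p(n^{-1/2})
\end{equation}
holds on the array if and only if $T_N(X_1^*,\dots,X_N^*)-\theta(\Pb)=o_p(n^{-1/2})$. In particular, if $T_N-\theta(Q_n)=o_p(n^{-1/2})$ under $Q_n^N$ for every local sequence, then \eqref{eq:linear} holds and $\sqrt n(T_N-\theta_0)\dto N(0,V)$ on the array.
\item Suppose there are constants $r_n>0$ and a law $\calL$ such that
\begin{equation}\label{eq:iid}
r_n\{T_N-\theta(Q_n)\}\dto\calL\quad\text{under $Q_n^N$, for every local sequence.}
\end{equation}
If $r_n/\sqrt n\to c\in[0,\infty)$, then on the array
\[
r_n(T_N-\theta_0)\dto\calL*N(0,c^2V).
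\]
\item Suppose \eqref{eq:iid} holds. Suppose also that either $r_n=O(\sqrt n)$, or $r_n=o(\sqrt N)$ and $\theta(Q)$ is a Lipschitz function of $b(Q)$ near $0$. Then, on the array, the conditional law of $r_n\{T_N-\theta(\Pb)\}$ given $\bxi$ converges weakly to $\calL$ in probability.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:limit}. There are three regimes. If the i.i.d.\ rate is slower than $n^{-1/2}$, clustering has no first-order effect. If it is faster, the estimator is asymptotically normal and the choice of algorithm has no first-order effect. At the boundary, the two errors are independent and add.

The requirement in (i) is weak because $n^{-1/2}\ge N^{-1/(2K)}$. It is met by any procedure that is $\sqrt N$-consistent along local sequences, such as ordinary DML with folds that ignore the clusters. It is also met by cube-root estimators. The i.i.d.\ hypotheses follow from any result that holds uniformly over a model containing the mixtures near $P$.

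\begin{remark}[Irregular parameters]
The freedom in $b$ covers parameters without an influence function. Let $\theta(Q)=\E_Q[Y\mid W=w_0]$. Suppose that the density $f_u$ of $W$ and the regression function $m_u$ under $P_u$ are continuous and uniformly bounded, and that $\E f_\xi(w_0)>0$. Append to $b(P_u)$ the centred values of $f_u(w_0)$ and $f_u(w_0)m_u(w_0)$. Then $\theta$ is a smooth function of these two coordinates. Hence the prediction at $w_0$ of any learner with pointwise i.i.d.\ error $o_p(n^{-1/2})$ is asymptotically normal on the array, even if it has no known i.i.d.\ limit law.
\hfill$\lozenge$\end{remark}

\subsection{GMM without cross-fitting: three examples}
Let $\psi(x,\theta,\eta)\in\R^q$ be a moment function, with nuisance function $\eta\in\Gamma$. Write $\psi_\eta=\psi(\cdot,\theta_0,\eta)$ and suppose $P\psi_{\eta_0}=0$. A label-blind learner $\hat\eta\in\Gamma$ is trained on all $N$ cells, and
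\[
\hat\theta=\arg\min_{\theta\in\Theta}\ \E_N[\psi(X,\theta,\hat\eta)]'\,\hat\Upsilon\,\E_N[\psi(X,\theta,\hat\eta)].
\]
We say that \emph{the nuisance is a regression} if $\eta_0=\E[Y\mid W]$, where $Y$ and $W$ are functions of $X$ and the vector $Y$ is bounded. We then require that, for each $Q\in\calM$, $\Gamma$ contain a version $\eta_Q$ of $\E_Q[Y\mid W]$ with the same bound.

\begin{assumption}\label{as:score}
For all $\eta\in\Gamma$:
\begin{enumerate}[(i)]
\item $\|\psi_\eta\|\le F$, where $PF^4\le C$;
\item $\|\psi_\eta-\psi_{\eta_0}\|_{P,2}\le C\|\eta-\eta_0\|_{P,2}$;
\item $\|P\psi_\eta-P[\alpha_0(\eta-\eta_0)]\|\le C\|\eta-\eta_0\|_{P,2}^2$. Here either $\alpha_0=0$, or the nuisance is a regression and $\alpha_0$ is a bounded matrix-valued function of $W$.
\end{enumerate}
\end{assumption}

The case $\alpha_0=0$ is Neyman orthogonality. In general the debiased score is $\tilde\psi=\psi_{\eta_0}+\alpha_0(Y-\eta_0)$ \citep{newey}. We never estimate $\alpha_0$.

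For an i.i.d.\ sample $X_1,\dots,X_N$, let $\hat\eta^{(j)}$ be the fit obtained, with the same seed, after replacing $X_j$ by an independent copy. With $X_0$ a further independent copy, set
\[
\beta_N^2=\max_{j\in[N]}\ \max_{l\in\{0,j\}}\ \E\|\psi_{\hat\eta}(X_l)-\psi_{\hat\eta^{(j)}}(X_l)\|^2 .
\]

\begin{theorem}[Full-sample GMM]\label{thm:dml}
Suppose Assumptions~\ref{as:info} and~\ref{as:score} hold. Suppose that, for every local sequence, one of the following holds under i.i.d.\ sampling from $Q_n$.
\begin{enumerate}[(1)]
\item (Accurate learners) The nuisance is a regression, and $\E_N\|\psi_{\hat\eta}-\psi_{\eta_{Q_n}}\|=o_p(n^{-1/2})$.
\item (Stable learners) $\alpha_0=0$, $\|\hat\eta-\eta_0\|_{P,2}=o_p(n^{-1/4})$ and $\beta_N=o(n^{-1/2})$.
\item (Bagged learners) $\alpha_0=0$, $\|\hat\eta-\eta_0\|_{P,2}=o_p(n^{-1/4})$, and $\|\psi_\eta-\psi_{\eta'}\|\le F\|\eta-\eta'\|_\infty$ on $\Gamma$. The fit $\hat\eta$ is the average of $B\ge\sqrt n$ uniformly bounded base fits, trained on independent, uniformly drawn subsets of size $\ell=o(N/\sqrt n)$.
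\end{enumerate}
Then, on the array,
\begin{equation}\label{eq:oracle}
\E_N\psi_{\hat\eta}=\E_N\tilde\psi+o_p(n^{-1/2}).
\end{equation}
Suppose further that $\hat\theta\pto\theta_0\in\mathrm{int}\,\Theta$, that $\hat\Upsilon\pto\Upsilon$ positive definite, and that $\psi$ is continuously differentiable in $\theta$. Suppose that $-\E_N\partial_\theta\psi(X,\theta,\hat\eta)\pto J_0$ uniformly on shrinking neighbourhoods of $\theta_0$, where $J_0$ has rank $d$. Then $\hat\theta$ satisfies \eqref{eq:linear} with
\[
\varphi_k=(J_0'\Upsilon J_0)^{-1}J_0'\Upsilon\,\E[\tilde\psi(X)\mid U_{\e_k}],
\]
and $\sqrt n(\hat\theta-\theta_0)\dto N(0,V)$.
\end{theorem}

The proof is in Section~\ref{pf:dml}. None of the three cases restricts the entropy of $\Gamma$, and none refers to dependent data.

Suppose that $\|\psi_\eta-\psi_{\eta'}\|\le F\|\eta(W)-\eta'(W)\|$. Then Case (1) holds as soon as
\begin{equation}\label{eq:quarter}
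\big(\E_N\|\hat\eta-\eta_{Q_n}\|^2\big)^{1/2}=o_p(N^{-1/(2K)}),
\end{equation}
which for two-way clustering is the familiar $N^{-1/4}$ rate. The error is measured in sample, which rules out learners that interpolate the noise. For instance, let $W\in[0,1]^p$. Suppose that, given $\xi$, the density of $W$ is bounded below and that it and the regression function lie in a fixed H\"older ball of order $s$. Then all $\eta_Q$ lie in one such ball. Any learner that attains the i.i.d.\ rate $N^{-s/(2s+p)}$ there, up to logarithms, satisfies \eqref{eq:quarter} when $s>p/(2K-2)$.

Cases (2) and (3) transfer the i.i.d.\ stability argument of \citet{csa}. Their setting calls for stability $o(N^{-1/2})$ and subsamples of size $o(\sqrt N)$. Under clustering both requirements become weaker, although deleting one cluster would remove as many as $N/n$ cells. Case (3) allows fully grown trees as base learners.

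\subsection{Cluster-level covariates and growing information}\label{sec:growing}
We now drop Assumption~\ref{as:info} and let the law of the array depend on $n$, assuming only that the densities $p_u$ exist. For $\e\in\{0,1\}^K$, put $N_\e=\prod_kN_k^{e_k}$ and
\[
\chi^2_\e=\E\big\|\E[p_\xi\mid(U_{\e'})_{\e'\le\e}]-1\big\|_{P,2}^2 .
\]
This is the information that a cell carries about its cluster effects in the dimensions selected by $\e$.

\begin{theorem}[Growing information]\label{thm:growing}
Suppose the nuisance is a regression and Assumption~\ref{as:score} holds, with all bounds uniform in $n$. Suppose that, for all $Q\in\calM$ and $t>0$,
\begin{equation}\label{eq:tail}
Q^N\Big(\E_N\|\psi_{\hat\eta}-\psi_{\eta_Q}\|>\epsilon_N+C\sqrt{t/N}\Big)\le e^{-t}.
\end{equation}
Then, on the array,
\begin{equation}\label{eq:growing}
\E_N\psi_{\hat\eta}-\E_N\tilde\psi=O_p\bigg(\epsilon_N+\sqrt{\frac{\E[D_N]\log N}{N}}+\sum_{\e\ne\bm0}\frac{\chi_\e^2}{N_\e}\bigg).
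\end{equation}
\end{theorem}

The proof is in Section~\ref{pf:growing}. Inequality \eqref{eq:tail} has the usual form of an i.i.d.\ deviation bound for least squares \citep[Chapter 13]{wainwright}.

\begin{example}[The $\sqrt n$ threshold]\label{ex:sharp}
Suppose that each cell records, for every dimension, a characteristic of its cluster that is uniform on $[J]$. Let the remaining variables have a conditional density given $\xi$, relative to a fixed probability measure, that lies between two positive constants. The $P_u$ are then dominated by a measure of mass $CJ^K$, so $D_N\le CJ^K$. The conditional density in the definition of $\chi^2_\e$ is at most $CJ^{\sum_ke_k}$, and hence so is $\chi_\e^2$. Therefore \eqref{eq:oracle} holds if $\epsilon_N=o(n^{-1/2})$ and $J=o(\sqrt{n/\log N})$.

Conversely, let $N_1=n$ and $X_\bi=(W_{i_1},Y_{i_1})$, with $W$ and $Y$ independent and uniform on $[J]$ and $\{-1,0,1\}$. Take the orthogonal score $\psi=(Y-\eta(W))^2-\theta$, with $|\eta|\le1$, and let $\hat\eta(w)$ be the mean of $Y$ in group $w$. Under i.i.d.\ sampling, the standardised group means are independent and sub-Gaussian given the $W$'s. So \eqref{eq:tail} holds with $\epsilon_N=C\sqrt{J/N}$. On the array, with $n_w$ rows in group $w$,
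\[
\E_N\psi_{\hat\eta}-\E_N\tilde\psi=-\frac1n\sum_{w}n_w\hat\eta(w)^2 .
\]
Given the $W$'s, the terms with $n_w>0$ are independent, with mean $2/3$ and bounded variance. If $J\sim c\sqrt n$, all groups are non-empty with probability tending to one, and $\sqrt n$ times this difference tends to $-2c/3$. Thus the last term in \eqref{eq:growing} is attained and \eqref{eq:oracle} fails.
\hfill$\lozenge$\end{example}

\subsection{Inference without an influence function}
For a black-box estimator the functions $\varphi_k$ may be unknown. Inference can instead be based on group estimates, in the spirit of \citet{im}. Fix $S\ge2$. In each dimension $k$, choose disjoint sets $I_{k,1},\dots,I_{k,S}$ of $\lfloor N_k/S\rfloor$ clusters. Let $T^{(s)}$ be the estimator computed on the diagonal block $\prod_kI_{k,s}$, and let $\hat\sigma^2$ be the sample variance of $T^{(1)},\dots,T^{(S)}$.

\begin{theorem}[Studentisation]\label{thm:t}
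Let $d=1$ and $V>0$. If \eqref{eq:linear} holds for the full array and for the diagonal blocks, then $\sqrt S\,(T_N-\theta_0)/\hat\sigma\dto t_{S-1}$.
\end{theorem}

The proof is in Section~\ref{pf:t}. The interval is centred at the full-sample estimate, and the $S$ additional fits together use at most $N/S^{K-1}$ cells.

\section{Contiguity under Separate Exchangeability}\label{sec:contiguity}

Let $\Pi$ be the conditional law, given $\bxi$, of the cells listed in random order. Let $\PP_n$ be the joint law of $\bxi$ and this list, and let $\PP_n^*$ be the law of $(\bxi,X_1^*,\dots,X_N^*)$. Their likelihood ratio is
\[
L=d\PP_n/d\PP_n^*=d\Pi/d\Pb^N .
\]
Appending an independent seed to both laws leaves $L$ unchanged. Recall that $\PP_n$ is \emph{contiguous} to $\PP_n^*$ if $\PP_n^*(B_n)\to0$ implies $\PP_n(B_n)\to0$.

Define the operator $\mathsf C$ on $L_2(P)$ by $\langle f,\mathsf Cg\rangle=\E[(P_\xi f)(P_\xi g)]$. It satisfies $0\le\mathsf C\le I$ and $\mathsf C1=1$. When it is compact, we denote its eigenvalues by $1=\rho_0^2\ge\rho_1^2\ge\cdots$, padded with zeros if necessary. The $\rho_j\ge0$ are the canonical correlations between $X$ and $\xi$.

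Under Assumption~\ref{as:info}(i), $\mathsf C=\E[p_\xi\otimes p_\xi]$ has trace $\kappa$. Under (ii), moreover, $\rho_1<1$, because $\mathsf Cf=f$ forces $\E\Var(f(X)\mid\xi)=0$. In that case we set
\[
\Lambda_m(z)=\prod_{j=1}^m(1-\rho_j^2)^{-1/2}\exp\Big\{-\frac{\rho_j^2z_j^2}{2(1-\rho_j^2)}\Big\},\qquad 0\le m\le\infty .
\]

\begin{theorem}[Contiguity of an array and an i.i.d.\ sample]\label{thm:contiguity}
\begin{enumerate}[(i)]
\item For every array \eqref{eq:ahk}, every $\bN$ and every event $B$,
\[
\Pi(B)^2\le e\,(N+1)^{D_N-1}\,\Pb^N(B).
\]
\item Under Assumption~\ref{as:info}, $L\dto\Lambda_\infty(\mathsf Z)$ under $\PP_n^*$, where $\mathsf Z_1,\mathsf Z_2,\dots$ are i.i.d.\ $N(0,1)$. The sequences $\PP_n$ and $\PP_n^*$ are mutually contiguous.
\item Conversely, if $\PP_n$ is contiguous to $\PP_n^*$, then $\mathsf C$ is compact, $\rho_1<1$ and $\sum_j\rho_j^4<\infty$.
\end{enumerate}
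\end{theorem}

The proof, in Section~\ref{pf:contiguity}, uses only the auxiliary lemmas. Part (i) is a variant of the bounds of \citet{hnw} and \citet{lh}. Part (iii) shows that Assumption~\ref{as:info}(ii) is necessary for contiguity. It also shows that the condition $\sum_j\rho_j^2<\infty$ in Assumption~\ref{as:info}(i) could at best be relaxed to $\sum_j\rho_j^4<\infty$. We mostly use part (ii) in the following form.

\begin{corollary}[Transfer rule]\label{cor:transfer}
Suppose Assumption~\ref{as:info} holds, and let $G_n(Q)$ be a label-blind statistic for each $Q\in\calM$. If $G_n(Q_n)\pto0$ under $Q_n^N$ for every local sequence, then $G_n(\Pb)\pto0$ on the array.
\end{corollary}

\begin{remark}[Degeneracy]
The corollary involves neither a normalisation nor a non-degeneracy condition. Suppose that $T_N=\theta(Q_n)+(\E_N-Q_n)\varphi+o_p(N^{-1/2})$ along local sequences. Then, on the array,
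\[
T_N=\theta(\Pb)+(\E_N-\Pb)\varphi+o_p(N^{-1/2}).
\]
Thus the learner drops out even when $V=0$. What remains is a conditionally independent average and the value of the parameter at $\Pb$.
\hfill$\lozenge$\end{remark}

\section{Conclusion}\label{sec:conclusion}

When a cell carries finite information about its cluster effects, a multiway array has two sample sizes. A learner sees $N$ effectively independent observations, while the population it learns about differs from the target by order $n^{-1/2}$. This determines the limit law of label-blind estimators from their i.i.d.\ theory, and it explains how cross-fitting, and even debiasing, can become unnecessary.

The results have limits. They do not cover continuous cluster-level covariates, or high-dimensional covariates rich enough to identify the clusters. Example~\ref{ex:sharp} shows that a restriction on the learner, such as that of \citet{cc}, is then needed. Theorems~\ref{thm:limit} and~\ref{thm:dml} concern a fixed array law, and their i.i.d.\ hypotheses must hold at mixtures near $P$, not only at $P$. Finally, we have not closed the gap between the sufficient and the necessary conditions in Theorem~\ref{thm:contiguity}.

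\appendix
\section{Appendix}

We use the following notation throughout. Given a configuration of cluster effects, enumerate the cell laws as $P_1,\dots,P_N$. Put $g_i=dP_i/d\Pb$, so that $\sum_ig_i=N$. The \emph{overlap matrix}
\[
A_{il}=N^{-1}\Pb(g_ig_l)
\]
is symmetric, positive semi-definite and doubly stochastic, with trace $D_N$. Let $1=\lambda_0\ge\lambda_1\ge\cdots$ be its eigenvalues, padded with zeros. Let $v_0=N^{-1/2}(1,\dots,1)',v_1,\dots,v_{N-1}$ be corresponding real orthonormal eigenvectors, and let $a=\max_iA_{ii}$. For $\lambda_j>0$ define
\[
\phi_j=(N\lambda_j)^{-1/2}\sum_iv_{ji}g_i,\qquad Z_j=N^{-1/2}\sum_{i}\phi_j(x_i).
\]
Then $\phi_0=1$. From $Av_j=\lambda_jv_j$ and $\lambda_jv_{ji}^2\le A_{ii}$ we obtain
\begin{equation}\label{eq:phi}
\Pb(\phi_j\phi_l)=\delta_{jl},\quad P_i\phi_j=\sqrt{N\lambda_j}\,v_{ji},\quad|v_{ji}|\le\sqrt{a/\lambda_j},\quad\frac{|\phi_j|}{\sqrt N}\le\frac{\sqrt a}{\lambda_j}.
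\end{equation}
A deterministic sequence of configurations is \emph{regular} if
\begin{equation}\label{eq:spectral}
D_N=O(1),\qquad a\to0,\qquad\lambda_j\to\rho_j^2\ \text{ for each }j,
\end{equation}
and if, in addition, $\Pb$ is a local sequence and $N^{-1}\sum_i\|b(P_i)\|^2=O(1)$.

\subsection{Proofs of the main results}

\subsubsection{Proof of Theorem~\ref{thm:limit}}\label{pf:limit}\quad

\textbf{Step 1.} By Assumption~\ref{as:diff} and Lemma~\ref{lem:select}, $\theta(\Pb)=\theta_0+\dot\theta b(\Pb)+o_p(n^{-1/2})$. Since $b$ is affine, $\dot\theta b(\Pb)=\E_N\dot\theta b(P_\xi)$. Lemma~\ref{lem:averages} then gives
\begin{equation}\label{eq:centre}
\theta(\Pb)=\theta_0+\sum_k\frac1{N_k}\sum_i\varphi_k(U_{i\e_k})+o_p(n^{-1/2}),\qquad\sqrt n\{\theta(\Pb)-\theta_0\}\dto N(0,V).
\end{equation}
So \eqref{eq:linear} is equivalent to $T_N-\theta(\Pb)=o_p(n^{-1/2})$ under $\PP_n$. By mutual contiguity, this is equivalent to the same statement under $\PP_n^*$. Together with Corollary~\ref{cor:transfer}, this proves (i).

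\textbf{Step 2.} For (iii), put $\Delta_n=r_n\{T_N-\theta(\Pb)\}$ and fix a bounded continuous $f$. By Lemma~\ref{lem:select}, it suffices to show that $\Pi f(\Delta_n)\to\calL f$ along any regular sequence. Fix such a sequence and an $m$ with $\rho_m>0$, and write $Z=(Z_1,\dots,Z_m)$. For $h\in\R^m$, let $y=\sum_{j=1}^mh_j\lambda_j^{-1/2}v_j$ and
\[
Q_h=\frac1N\sum_i(1+y_i)P_i,\qquad\text{so that}\qquad\frac{dQ_h}{d\Pb}=1+\frac1{\sqrt N}\sum_{j=1}^mh_j\phi_j .
\]
We have $\sum_iy_i=0$, and $\max_i|y_i|\to0$ by \eqref{eq:phi}. Hence $Q_h\in\calM$ for large $n$. By the Cauchy--Schwarz inequality,
\[
\|b(Q_h)-b(\Pb)\|\le N^{-1}\|y\|\Big(\sum_i\|b(P_i)\|^2\Big)^{1/2}=O(N^{-1/2})=o(n^{-1/2}).
\]
Thus $Q_h$ is a local sequence. Moreover, $r_n\{\theta(Q_h)-\theta(\Pb)\}\to0$. This follows from Assumption~\ref{as:diff} if $r_n=O(\sqrt n)$, and from the Lipschitz condition otherwise. By \eqref{eq:iid},
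\begin{equation}\label{eq:invariant}
\Delta_n\dto\calL\quad\text{under $Q_h^N$, for every $h\in\R^m$.}
\end{equation}

\textbf{Step 3.} Under $\Pb^N$, the variables $N^{-1/2}\sum_jh_j\phi_j(x_i)$ are i.i.d., centred and uniformly $o(1)$, with variance $\|h\|^2/N$. Their sum of squares therefore tends to $\|h\|^2$ in probability, and
\[
\log\frac{dQ_h^N}{d\Pb^N}=h'Z-\frac{\|h\|^2}2+o_p(1),\qquad Z\dto N(0,I_m).
\]
The pair $(\Delta_n,Z)$ is tight under $\Pb^N$. Let $(\Delta,\mathsf Z)$ be any subsequential limit. Le Cam's third lemma \citep[Theorem 6.6]{vdv} and \eqref{eq:invariant} give
\[
\E\big[f(\Delta)e^{h'\mathsf Z-\|h\|^2/2}\big]=\calL f\qquad\text{for all }h\in\R^m .
\]
By uniqueness of Laplace transforms, $\E[f(\Delta)\mid\mathsf Z]=\calL f$. The function $\Lambda_m$ is bounded and continuous, with $\E\Lambda_m(\mathsf Z)=1$. As the subsequence was arbitrary, $\Pb^N[f(\Delta_n)\Lambda_m(Z)]\to\calL f$.

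\textbf{Step 4.} Since $\Pi f(\Delta_n)=\Pb^N[f(\Delta_n)L]$, Step 3 and Lemma~\ref{lem:perm}(ii) yield
\[
\limsup_n|\Pi f(\Delta_n)-\calL f|\le\|f\|_\infty\,\omega_m^{1/2}.
\]
The right side can be made arbitrarily small, which proves (iii). For (ii), write $r_n(T_N-\theta_0)=\Delta_n+r_n\{\theta(\Pb)-\theta_0\}$. The second term is a function of $\bxi$ and converges in law to $N(0,c^2V)$ by \eqref{eq:centre}. By (iii), the conditional characteristic function of the first term converges in probability to that of $\calL$. Taking expectations proves (ii).\qed

\subsubsection{Proof of Theorem~\ref{thm:dml}}\label{pf:dml}\quad

\textbf{Step 1.} Let $Q\in\calM$ have $h=dQ/dP-1\in L_2(P)$. Since $Q(\psi_\eta-\psi_{\eta_0})=P\psi_\eta+P[h(\psi_\eta-\psi_{\eta_0})]$, Assumption~\ref{as:score} gives
\begin{equation}\label{eq:bias}
\big\|Q(\psi_\eta-\psi_{\eta_0})-P[\alpha_0(\eta-\eta_0)]\big\|\le C\|\eta-\eta_0\|_{P,2}\big(\|\eta-\eta_0\|_{P,2}+\|h\|_{P,2}\big).
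\end{equation}
Suppose the nuisance is a regression. Then $\E_P[(Y-\eta_Q)(1+h)\mid W]=0$, so
\begin{equation}\label{eq:etaQ}
\eta_Q-\eta_0=\E_P[(Y-\eta_Q)h\mid W],\qquad\|\eta_Q-\eta_0\|_{P,2}\le C\|h\|_{P,2}.
\end{equation}
Using $P[\alpha_0(Y-\eta_0)]=0$, we obtain
\[
P[\alpha_0(\eta_Q-\eta_0)]=P[\alpha_0(Y-\eta_Q)h]=Q[\alpha_0(Y-\eta_0)]-P[\alpha_0(\eta_Q-\eta_0)h].
\]
Combining this with \eqref{eq:bias} and \eqref{eq:etaQ} gives
\begin{equation}\label{eq:auto}
\|Q(\psi_{\eta_Q}-\tilde\psi)\|\le C\|h\|_{P,2}^2 .
\end{equation}

\textbf{Step 2.} By Corollary~\ref{cor:transfer}, it suffices to prove \eqref{eq:oracle} under $Q^N$, where $Q=Q_n$ is local. Then $\|h\|_{P,2}=O(n^{-1/2})$ and $QF^2\le\|1+h\|_{P,2}(PF^4)^{1/2}=O(1)$. In Case (1), write
\begin{equation}\label{eq:three}
\E_N(\psi_{\hat\eta}-\tilde\psi)=\E_N(\psi_{\hat\eta}-\psi_{\eta_Q})+(\E_N-Q)(\psi_{\eta_Q}-\tilde\psi)+Q(\psi_{\eta_Q}-\tilde\psi).
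\end{equation}
The three terms are $o_p(n^{-1/2})$, $O_p(N^{-1/2})$ and $O(n^{-1})$, by hypothesis, Chebyshev's inequality and \eqref{eq:auto}, respectively.

\textbf{Step 3.} In Case (2), \eqref{eq:bias} gives $Q(\psi_{\hat\eta}-\psi_{\eta_0})=o_p(n^{-1/2})$. Also $(\E_N-Q)\psi_{\eta_0}=O_p(N^{-1/2})$. It remains to bound $(\E_N-Q)\psi_{\hat\eta}$, for which we follow \citet{csa}. Put $d_j(\eta)=\psi_\eta(X_j)-Q\psi_\eta$. The $L_2$ norm of $d_j(\hat\eta)-d_j(\hat\eta^{(j)})$ is at most $2\beta_N$. For $j\ne l$, let $\hat\eta^{(jl)}$ be the fit with both observations replaced. Then
\[
\E[d_j(\hat\eta^{(j)})'d_l(\hat\eta^{(l)})]=\E\big[\{d_j(\hat\eta^{(j)})-d_j(\hat\eta^{(jl)})\}'\{d_l(\hat\eta^{(l)})-d_l(\hat\eta^{(jl)})\}\big]\le\beta_N^2 ,
\]
because each of the three added terms vanishes on integrating out $X_j$ or $X_l$. Hence the $L_2$ norm of $(\E_N-Q)\psi_{\hat\eta}$ is at most $3\beta_N+(QF^2/N)^{1/2}=o(n^{-1/2})$.

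In Case (3), replacing $X_j$ changes only the base fits whose subsets contain $j$. Their number is binomial with parameters $(B,\ell/N)$ and is independent of the data. So $\beta_N^2\le C\{(\ell/N)^2+\ell/(NB)\}=o(1/n)$, and Case (2) applies.

\textbf{Step 4.} With probability tending to one, $\hat J'\hat\Upsilon\,\E_N\psi(X,\hat\theta,\hat\eta)=0$, where $\hat J=-\E_N\partial_\theta\psi(X,\hat\theta,\hat\eta)$. Also $\E_N\psi(X,\hat\theta,\hat\eta)=\E_N\psi_{\hat\eta}-\overline J(\hat\theta-\theta_0)$, where $\overline J$ averages $-\E_N\partial_\theta\psi$ over the segment from $\theta_0$ to $\hat\theta$. Both $\hat J$ and $\overline J$ converge in probability to $J_0$. Therefore
\[
\hat\theta-\theta_0=\{(J_0'\Upsilon J_0)^{-1}J_0'\Upsilon+o_p(1)\}\,\E_N\psi_{\hat\eta}.
\]
The conclusion follows from \eqref{eq:oracle} and Lemma~\ref{lem:averages}.\qed

\subsubsection{Proof of Theorem~\ref{thm:growing}}\label{pf:growing}\quad

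We may assume that all $\chi^2_\e$ are finite. Apply \eqref{eq:three} on the array with $Q=\Pb$. Take $t=D_N\log(N+1)$ in \eqref{eq:tail}. By Theorem~\ref{thm:contiguity}(i), the norm of the first term exceeds $\epsilon_N+C\sqrt{t/N}$ with conditional probability at most $\{e/(N+1)\}^{1/2}$. Also $D_N=O_p(\E D_N)$.

Given $\bxi$, the second term is a centred average of independent variables. Its second moment is at most $C\,P(1+F^2)/N$, and $D_N\ge1$.

By \eqref{eq:auto}, the norm of the third term is at most $C\|\pb-1\|_{P,2}^2$, where $\pb=d\Pb/dP$. Suppose $\bi$ and $\bj$ agree exactly on the support of $\e$. Conditioning on their shared shocks gives $\E\langle p_{\xi_\bi}-1,p_{\xi_\bj}-1\rangle=\chi_\e^2$, which is zero for $\e=\bm0$. The fraction of such pairs is at most $1/N_\e$. Hence $\E\|\pb-1\|_{P,2}^2\le\sum_{\e\ne\bm0}\chi_\e^2/N_\e$.\qed

\subsubsection{Proof of Theorem~\ref{thm:t}}\label{pf:t}\quad

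Let $H_s=\sum_k|I_{k,s}|^{-1}\sum_{i\in I_{k,s}}\varphi_k(U_{i\e_k})$. The variables $\sqrt{n/S}\,H_s$ are independent, and each converges in law to $N(0,V)$. By hypothesis, $T^{(s)}-\theta_0=H_s+o_p(n^{-1/2})$. Fewer than $S$ clusters are left out in each dimension, so $T_N-\theta_0=S^{-1}\sum_sH_s+o_p(n^{-1/2})$. The continuous mapping theorem gives the result.\qed

\subsubsection{Proof of Theorem~\ref{thm:contiguity} and Corollary~\ref{cor:transfer}}\label{pf:contiguity}\quad

Part (i) follows from Lemma~\ref{lem:perm}(i) and the Cauchy--Schwarz inequality.

For (ii), $\sum_j\rho_j^2<\infty$ and $\rho_1<1$ imply that $\Lambda_m(\mathsf Z)\to\Lambda_\infty(\mathsf Z)\in(0,\infty)$ almost surely. The sequence is bounded in $L_2$, so $\E\Lambda_\infty(\mathsf Z)=1$. Along a regular sequence, $\Lambda_m(Z)\dto\Lambda_m(\mathsf Z)$ under $\Pb^N$. Lemma~\ref{lem:perm}(ii) then gives $L\dto\Lambda_\infty(\mathsf Z)$ under $\Pb^N$. By Lemma~\ref{lem:select}, applied to $\Pb^Nf(L)-\E f(\Lambda_\infty(\mathsf Z))$ for bounded continuous $f$, the same holds under $\PP_n^*$. The limit is positive and has mean one, so Le Cam's first lemma \citep[Lemma 6.4]{vdv} gives mutual contiguity.

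For the corollary, Lemma~\ref{lem:select} gives $\Pb^N(\|G_n(\Pb)\|>\epsilon)\pto0$ for each $\epsilon>0$. Thus $G_n(\Pb)\pto0$ under $\PP_n^*$, and hence under $\PP_n$.

For (iii), choose an orthonormal basis $(f_j)$ of the mean-zero subspace of $L_2(P)$ that consists of bounded functions. Let $\mathsf C_0$ be the matrix of $\mathsf C$ in this basis. Consider the sequence-valued statistic $(\sqrt N(\E_N-\Pb)f_j)_j$. Its conditional covariances given $\bxi$ are
\[
\Pb(f_jf_l)-\Pb f_j\,\Pb f_l\ \text{ under }\PP_n^*,\qquad\Pb(f_jf_l)-\E_N[P_\xi f_j\,P_\xi f_l]\ \text{ under }\PP_n .
\]
By Lemma~\ref{lem:averages} and the conditional Lindeberg theorem, it converges in law, in the product topology, to $N(0,I)$ and $N(0,I-\mathsf C_0)$, respectively. By contiguity and Le Cam's third lemma, applied along a subsequence, the second law is absolutely continuous with respect to the first. By the Feldman--H\'ajek theorem \citep[Chapter 6]{bogachev}, this requires that $\mathsf C_0$ be Hilbert--Schmidt and that $I-\mathsf C_0$ be invertible.\qed

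\subsubsection{Proof of Proposition~\ref{prop:examples}}\quad

Write $R_N=\E_Np_\xi^2/\pb$, with $0/0=0$, and $M=\E p_\xi^2$. Then $D_N=\int R_N\,dP$ and $\kappa=\int M\,dP$. Whenever $\kappa<\infty$, Lemma~\ref{lem:averages} shows that $R_N\to M$ in measure on the product of the probability space with $(\calS,P)$. So condition (iii) follows if $R_N$ is uniformly integrable there.

If $f(X)=g(\xi)$, then $P_u\{f=g(u)\}=1$ for almost every $u$. So condition (ii) holds whenever no two $P_u$ are mutually singular, as in Cases (1) and (2).

\textbf{Case (1).} Let $f_0=dP/d\nu$. For almost every $u$, $P_u\{f_0=0\}=0$ and $p_u\le1/f_0$. Hence $M\le1/f_0$ and $R_N\le1/f_0$. Since $\int f_0^{-1}dP\le\nu(\calS)$, conditions (i) and (iii) follow.

\textbf{Case (2).} After an affine transformation, all terms are centred and $\varepsilon_\bi$ has the standard normal density $\gamma$. With $m_\bi=\sum_ka_{k,i_k}$,
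\[
D_N=\int r_N(x)\,dx,\qquad r_N(x)=\frac{\sum_\bi\gamma(x-m_\bi)^2}{\sum_\bj\gamma(x-m_\bj)}\le\gamma(0).
\]
For each $x$, $r_N(x)$ converges in probability, and hence in mean, to $\E\gamma(x-m_{\bm1})^2/\E\gamma(x-m_{\bm1})$. The integral of this limit is $\kappa$. By dominated convergence, it suffices to bound $\E r_N$ by a fixed integrable function.

Put $s_{k,i}=\sum_{j=1}^{N_k}\exp(-2K\|a_{k,i}-a_{k,j}\|^2)$. We have
\[
\|x-m_\bj\|^2\le\tfrac32\|x-m_\bi\|^2+3K\sum_k\|a_{k,i_k}-a_{k,j_k}\|^2 .
\]
So, for every $\bi$, the denominator of $r_N$ is at least $\gamma(0)e^{-3\|x-m_\bi\|^2/4}\prod_ks_{k,i_k}$. Thus
\[
r_N(x)\le\gamma(0)\sum_\bi e^{-\|x-m_\bi\|^2/4}\prod_ks_{k,i_k}^{-1}.
\]
Let $q_k(y)=\E\exp(-2K\|y-a_{k,1}\|^2)$. Given $a_{k,i}$, the sum $s_{k,i}$ equals one plus $N_k-1$ i.i.d.\ terms in $[0,1]$ with mean $q=q_k(a_{k,i})$. Using $1/s=\int_0^1t^{s-1}dt$ and $t^z\le1-z+zt$ for $z\in[0,1]$, we obtain
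\[
\E[s_{k,i}^{-1}\mid a_{k,i}]\le\int_0^1(1-q+qt)^{N_k-1}dt\le\frac1{N_kq}.
\]
By independence across $k$,
\[
\E r_N(x)\le\gamma(0)\,\E\Big[e^{-\|x-m_{\bm1}\|^2/4}\prod_kq_k(a_{k,1})^{-1}\Big].
\]
The right side is integrable in $x$ if $\E[1/q_k(a_{k,1})]<\infty$ for each $k$. Along a principal axis of $a_{k,1}$ with variance $\sigma^2>0$, the corresponding factor of $1/q_k(y)$ is proportional to $\exp\{2Ky^2/(1+4K\sigma^2)\}$. Its expectation is finite because $2K/(1+4K\sigma^2)<1/(2\sigma^2)$.

\textbf{Case (3).} Appending $\zeta_\bi$ leaves the densities $p_u^\circ$ unchanged. By Fubini's theorem it also preserves condition (ii). So we may take $X=\Phi(X^\circ)$. Condition (ii) is then inherited, and $p_u=\E[p_u^\circ(X^\circ)\mid X]$ gives (i). The conditional Cauchy--Schwarz inequality gives $R_N\le\E[R_N^\circ\mid X]$ for each configuration. By Scheff\'e's lemma $R_N^\circ$ converges in $L_1$, so $R_N$ is uniformly integrable.\qed

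\subsection{Auxiliary Lemmas}

The first lemma collects standard facts; see \citet{ddg} and \citet{ckms}.

\begin{lemma}[Averages over the array]\label{lem:averages}
Let $f=f(\xi,U_{\bm1})$ be centred, with values in a separable Hilbert space. If $\E\|f\|<\infty$, then $\E\|\E_Nf\|\to0$. If $\E\|f\|^2<\infty$, then $\E\|\E_Nf\|^2\le K\E\|f\|^2/n$, and
\[
\E_Nf=\sum_k\frac1{N_k}\sum_if_k(U_{i\e_k})+O_p(n^{-1}),\qquad f_k(U_{\e_k})=\E[f\mid U_{\e_k}].
\]
In finite dimensions it follows that $\sqrt n\,\E_Nf\dto N(0,\sum_k\mu_k\Var(f_k))$.
\end{lemma}

\begin{proof}
Two cells are independent unless they share a coordinate, and the fraction of pairs that do is at most $K/n$. This gives the variance bound, and truncation gives the first claim. The residuals $f-\sum_kf_k$ of two cells are uncorrelated unless the cells share two coordinates. The fraction of such pairs is at most $K^2/n^2$, which gives the expansion. Its $K$ sums are independent sums of i.i.d.\ terms.
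\end{proof}

\begin{lemma}[Spectrum of the overlap matrix]\label{lem:spectrum}
Under Assumption~\ref{as:info}, $D_N\pto\kappa$, $a\pto0$ and $\sup_j|\lambda_j-\rho_j^2|\pto0$.
\end{lemma}

\begin{proof}
Let $p_i=dP_i/dP$, $M_N=N^{-1}\sum_ip_i^2$, $R_N=M_N/\pb$ and $M=\E p_\xi^2$. We work on the product of the probability space with $(\calS,P)$. Lemma~\ref{lem:averages} and dominated convergence give $\pb\to1$ and $M_N\to M$ in $L_1$. Hence $R_N\to M$ in measure. By Assumption~\ref{as:info}(iii) and Scheff\'e's lemma, $R_N\to M$ in $L_1$. In particular, $D_N\pto\kappa$.

Put $\tilde p_i=p_i/\sqrt{\pb}$, with $0/0=0$. Then
\begin{equation}\label{eq:close}
\frac1N\sum_i\|\tilde p_i-p_i\|_{P,2}^2=\int\big(\sqrt{R_N}-\sqrt{M_N}\big)^2dP\le\int|R_N-M_N|\,dP\pto0 .
\end{equation}
Since $A_{il}=N^{-1}\langle\tilde p_i,\tilde p_l\rangle$, the matrix $A$ has the same non-zero eigenvalues as $N^{-1}\sum_i\tilde p_i\otimes\tilde p_i$. By \eqref{eq:close} and the Cauchy--Schwarz inequality, this operator differs from $N^{-1}\sum_ip_i\otimes p_i$ by $o_p(1)$ in norm. The latter converges to $\mathsf C$ in probability, by Lemma~\ref{lem:averages} applied in the space of Hilbert--Schmidt operators. Weyl's inequality gives the convergence of the eigenvalues.

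Finally, \eqref{eq:close} gives $a\le2N^{-1}\max_i\|p_i\|_{P,2}^2+o_p(1)$. The maximum of $N$ identically distributed integrable variables is $o_p(N)$.
\end{proof}

\begin{lemma}[Reduction to regular sequences]\label{lem:select}
Suppose Assumption~\ref{as:info} holds. If measurable functions $\delta_n$ of the configuration tend to zero along every regular sequence, then $\delta_n(\bxi)\pto0$.
\end{lemma}

\begin{proof}
Let $(h_j)$ be an orthonormal basis of $\HH$, and put $\sigma_j^2=\E\langle b(P_\xi),h_j\rangle^2$. Choose $1\le t_j\uparrow\infty$ with $\sum_jt_j\sigma_j^2<\infty$. By Lemma~\ref{lem:averages}, the variable
\[
\Xi_n=\sum_jt_j\langle\sqrt n\,b(\Pb),h_j\rangle^2+\E_N\|b(P_\xi)\|^2+D_N
\]
has bounded expectation. Fix $\epsilon\in(0,1)$. By Markov's inequality and Lemma~\ref{lem:spectrum}, there are $C<\infty$ and $\epsilon_n\to0$ such that each of the sets
\[
\mathcal G_n=\big\{\Xi_n\le C,\ a+\sup_j|\lambda_j-\rho_j^2|\le\epsilon_n\big\}
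\]
has probability at least $1-\epsilon$. The ellipsoid $\{h:\sum_jt_j\langle h,h_j\rangle^2\le C\}$ is compact. So every sequence of configurations chosen from the $\mathcal G_n$ is regular. Choosing near-maximisers shows that $\sup_{\mathcal G_n}(|\delta_n|\wedge1)\to0$.
\end{proof}

The last lemma is deterministic. The representation of the second moment in its proof, and the use of the arithmetic--geometric mean inequality, follow \citet{hnw}.

\begin{lemma}[Likelihood ratio of a permutation mixture]\label{lem:perm}
\begin{enumerate}[(i)]
\item For any $P_1,\dots,P_N$, $\Pb^NL^2\le e(N+1)^{D_N-1}$.
\item Suppose \eqref{eq:spectral} holds and $\rho_1<1$. For each $m\ge0$ with $\rho_m>0$, the vector $Z=(Z_1,\dots,Z_m)$ converges in law to $N(0,I_m)$ under $\Pb^N$, and
\[
\Pb^N\{L-\Lambda_m(Z)\}^2\to\omega_m:=\prod_{j=1}^\infty(1-\rho_j^4)^{-1/2}-\prod_{j=1}^m(1-\rho_j^4)^{-1/2}.
\]
The infimum of $\omega_m$ over such $m$ is zero.
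\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1 (representation).} We have $L=(N!)^{-1}\sum_\pi\prod_ig_{\pi(i)}(x_i)$, the sum being over permutations. Squaring and integrating gives $\Pb^NL^2=N^N\operatorname{per}(A)/N!$.

Let $\zeta_0,\zeta_1,\dots$ be i.i.d.\ standard complex normal variables. Put $w=\sum_{j\ge1}\sqrt{\lambda_j}\zeta_jv_j$, so that $\sum_iw_i=0$. The vector $\zeta_0v_0+w$ is circular complex Gaussian with covariance $A$. Wick's formula therefore gives
\[
\operatorname{per}(A)=\E\prod_i|N^{-1/2}\zeta_0+w_i|^2 .
\]
Factor out $N^{-N}|\zeta_0|^{2N}$ and absorb the phase of $\zeta_0$ into $w$. Since $|\zeta_0|^2$ is standard exponential,
\[
\Pb^NL^2=\E Y,\qquad Y=\prod_i|1+sw_i|^2,\qquad s=\sqrt{N/G},
\]
where $G$ has the Gamma$(N+1)$ law and is independent of $w$. By the arithmetic--geometric mean inequality, $Y\le\overline Y:=(1+\|w\|^2/G)^N$. As $\E G^{-j}=(N-j)!/N!$ for $j\le N$,
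\begin{equation}\label{eq:Ybar}
\E[\overline Y\mid w]=\sum_{j=0}^N\frac{\|w\|^{2j}}{j!}\le t^{-N}e^{t\|w\|^2},\qquad0<t\le1 .
\end{equation}
For $t<1$, we have $\E e^{t\|w\|^2}=\prod_{j\ge1}(1-t\lambda_j)^{-1}\le(1-t)^{-(D_N-1)}$, because $1-t\lambda\ge(1-t)^\lambda$ for $\lambda\in[0,1]$. Taking $t=N/(N+1)$ proves (i).

\emph{Step 2 (limit of the second moment).} Assume \eqref{eq:spectral}. Then $\E\|w\|^2\le D_N$ and
\[
\sum_i\E|w_i|^4\le2\sum_iA_{ii}^2\le2aD_N\to0 .
\]
So $\|w\|^2=O_p(1)$, $\max_i|w_i|\pto0$ and $s\pto1$. Expanding the logarithms and using $\sum_iw_i=0$ gives
\[
Y=Y_0+o_p(1),\qquad Y_0=\exp\Big(-\operatorname{Re}\sum_iw_i^2\Big)=\exp\Big(-\sum_{j\ge1}\lambda_j\operatorname{Re}\zeta_j^2\Big).
\]
We next check uniform integrability. Choose $r>1$ with $r\rho_1^2<1$. For large $n$, $\E e^{r\|w\|^2}\le\exp\{rD_N/(1-r\lambda_1)\}=O(1)$. So $e^{\|w\|^2}$ is uniformly integrable, and so is $Y_0\le e^{\|w\|^2}$. Next, $\overline Y-e^{\|w\|^2}\pto0$, and $\E\overline Y\le\E e^{\|w\|^2}$ by \eqref{eq:Ybar}. Therefore
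\[
\E\big|\overline Y-e^{\|w\|^2}\big|\le2\,\E\big(e^{\|w\|^2}-\overline Y\big)_+\to0 ,
\]
and $Y\le\overline Y$ is uniformly integrable as well. It follows that
\[
\Pb^NL^2=\E Y_0+o(1)=\prod_{j\ge1}(1-\lambda_j^2)^{-1/2}+o(1)\to\prod_{j\ge1}(1-\rho_j^4)^{-1/2}.
\]
The last step uses $\lambda_j\le D_N/j$ to control the tail of the product.

\emph{Step 3 (matching).} The vector $Z$ is a symmetric function of the observations, so its law under $\Pi$ is its law under $\bigotimes_iP_i$. By \eqref{eq:phi}, its summands are uniformly $o(1)$, and it has mean zero under both $\Pb^N$ and $\Pi$. Its covariance is $I_m$ under $\Pb^N$ and $\operatorname{diag}(1-\lambda_j)$ under $\Pi$. By Lindeberg's theorem, its limits are $N(0,I_m)$ and $N(0,\operatorname{diag}(1-\rho_j^2))$, respectively.

The bounded continuous function $\Lambda_m$ is the density of the second limit with respect to the first. Hence both $\Pb^N[L\Lambda_m(Z)]=\Pi\Lambda_m(Z)$ and $\Pb^N\Lambda_m(Z)^2$ converge to
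\[
\E\Lambda_m(\mathsf Z)^2=\prod_{j=1}^m(1-\rho_j^4)^{-1/2}.
\]
Expanding the square and using Step 2 gives the limit $\omega_m$. Its infimum is zero because the infinite product converges.
\end{proof}

\end{document}
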